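\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\PiS}{\Pi_\Sigma}

\begin{document}

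\title[Additive Schwarz and standard GMRES]{Additive Schwarz preconditioning with crossing subdomain boundaries is not optimal for standard GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical overlapping Additive Schwarz preconditioners are known to be optimal for GMRES in an energy-weighted inner product, whereas computations normally use the Euclidean one. We prove that optimality does not carry over. We consider piecewise-linear discretisations of the Poisson equation and of the Helmholtz equation with absorption, on quasi-uniform meshes in two or three dimensions, and assume that two subdomain boundaries cross transversally inside a coarse element. Let $h$ and $H$ be the fine and coarse mesh sizes. For right-hand sides satisfying two explicit conditions, $N$ cycles of right-preconditioned Euclidean GMRES($m$) remove at most a fraction $K^mNh/H$ of the squared residual norm, with $K$ independent of $m$, $N$ and $h$. The conditions hold, for example, for $-\Delta u=1$. Full GMRES then stagnates for order $\log(H/h)$ iterations, and GMRES with any fixed restart length needs at least order $H/h$ iterations. For suitable mesh-dependent data the stagnation is exact, with left or right preconditioning. For box subdomains of the unit square, the bounds are uniform in the number of subdomains for the Poisson problem, and in the wavenumber $k$ when the absorption is $k^2$ and $kH$ is a small constant. In these two cases, for every fixed nonzero continuous source and small enough $H$, the iteration count of full GMRES has exact order $\log(H/h)$ with right preconditioning, but is bounded with left preconditioning.
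\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the iterative solution of the linear system $A\bu=\bff$ obtained from the piecewise-linear finite-element discretisation of
\begin{equation}\label{eq:bvp}
\left\{\begin{array}{rl}
-\Delta u-(k^2+\ri\eps)u=f &\quad\text{in }\Omega,\\
\partial u/\partial n-\ri\eta u=0\quad\text{or}\quad u=0&\quad\text{on }\Gamma=\partial\Omega .
\end{array}\right.
\end{equation}
This includes the Helmholtz equation with absorption $\eps$ and the Poisson equation. Let $B^{-1}$ be the classical two-level Additive Schwarz preconditioner. We write $h$ for the fine mesh size and $H$ for the size of the subdomains and coarse elements.

Graham, Spence and Vainikko \cite{GSV} proved that $B^{-1}$ is optimal when $|\eps|\sim k^2$ and $kH$ is a small constant: the number of GMRES iterations is bounded independently of $k$ and $h$. Like the theory of Cai and Widlund \cite{CW} before it, their result is about \emph{weighted} GMRES, which minimises the residual in an energy norm or its dual. The algorithm in general use is \emph{standard} GMRES, which minimises the Euclidean norm. The two gave nearly the same iteration counts in \cite{GSV}, where the lack of a theory for the standard algorithm was noted. That gap had been singled out by Cai and Zou \cite{CZ}. It leaves two questions.
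\begin{quotation}
(i) Is the iteration count of standard GMRES also bounded independently of $h$ and $k$?
\end{quotation}
\begin{quotation}
(ii) Does it stay bounded when the algorithm is restarted, as the count for weighted GMRES does?
\end{quotation}
We show that the answer to both is no, already for the Poisson equation with $f=1$.

\subsection{Summary of main theoretical results}
Our geometric hypothesis is that two subdomain boundaries cross transversally inside a coarse element (Definition \ref{def:cross}). This happens, for example, when the boxes of a Cartesian grid are enlarged to make them overlap. We also need the local and coarse problems to be stable (Assumption \ref{ass:DD}). The right-hand side must be \emph{admissible} (Definition \ref{def:adm}): it is not concentrated on a few nodes, and a certain sum of normal derivatives of the local solutions at the crossings does not vanish.

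The main result is Theorem \ref{thm:main}. Let $\br^{m,N}$ be the residual after $N$ cycles of standard right-preconditioned GMRES with restart length $m$ and zero initial guess. Under the hypotheses above,
\begin{equation}\label{eq:intro}
\|\br^{m,N}\|^2\ \geq\ \Big(1-K^m N\,\frac hH\Big)\|\bff\|^2\qquad\text{for all }m,N\geq1 ,
\end{equation}
where $K$ is a constant. Taking $N=1$ shows that full GMRES makes almost no progress for order $\log(H/h)$ iterations. Fixing $m$ shows that restarted GMRES needs at least order $H/h$ iterations. For a fixed decomposition this is order $h^{-1}$, which MINRES achieves on the Poisson problem with no preconditioner. Theorem \ref{thm:exact} shows that a small change in $\bff$ makes the stagnation exact, so that the restarted method never converges. Exact stagnation also occurs with left preconditioning.

The hypotheses are verified in \S\ref{sec:model}. For a fixed Poisson or absorptive problem and a fixed decomposition with a crossing, \eqref{eq:intro} holds for every bounded $f$ outside one hyperplane. For the Poisson problem it holds for every bounded positive $f$ (Corollary \ref{cor:fixed}).

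Corollary \ref{cor:boxes} treats two model problems with box subdomains and $H\to0$. One is the Poisson problem on a square or cube. The other is the absorptive problem on a square with $\eps=k^2$ and $kH$ a small constant. Together with the upper bounds of Theorem \ref{thm:upper}, it gives the following iteration counts at any fixed tolerance, for small $H$ and large $H/h$. Here $f$ is any fixed nonzero continuous source. The first row is known.

\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & no restarts & fixed restart length\\
\hline
weighted GMRES, any data & $\cO(1)$ & $\cO(1)$\\
standard, right preconditioning, source $f$ & $\sim\log(H/h)$ & $\gtrsim H/h$\\
standard, left preconditioning, source $f$ & $\cO(1)$ & not determined\\
standard, either side, worst data & $\sim\log(H/h)$ & no convergence\\
\hline
\end{tabular}
\end{center}

\noindent For the mesh size $h\sim k^{-3/2}$ of \cite{GSV}, the second row reads $\sim\log k$ and $\gtrsim k^{1/2}$. The weights in \cite[Corollaries 5.7 and 5.9]{GSV} therefore cannot be removed.

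\subsection{How the results are proved}
A local solve produces a function with a kink along the subdomain boundary. Its residual is a layer one node thick, which is larger in the Euclidean norm than a smooth residual of the same strength by a factor $(H/h)^{1/2}$. Standard GMRES can therefore use only combinations of Krylov vectors whose kinks nearly cancel. The task is to show that no such combination exists.

The reason lies at the crossings. Heuristically, at distance $\rho$ from a crossing, the kink of the $j$th Krylov vector has strength proportional to $\log^{j-1}(1/\rho)$, and different powers of the logarithm cannot cancel. We make this quantitative by testing the residuals against corner functions $\rho^{-s}\psi(\theta)$. The Schwarz operator acts on these through a small matrix $T(s)$, and a crossing forces an eigenvalue of $T(s)$ to have a pole at $s=1$. The finite-element error is estimated only for $\Re s<-2$, where the corner functions are piecewise smooth. Analytic continuation then carries the information to the pole, where Cauchy's formula recovers every coefficient of the GMRES polynomial (Theorem \ref{thm:indep}). The resulting inequality is stable under perturbations of the data, so it can be applied in each restart cycle.

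\subsection{Scope and relation to computations}
The results are asymptotic in $H/h$, and we do not compute $K$. For restart lengths such as $m=30$, the bound \eqref{eq:intro} may have content only on impractically fine meshes. The bounded counts in \cite[Table 1]{GSV} were obtained with $H/h$ at most about $25$, so they do not conflict with logarithmic growth. The direct comparison of the two algorithms in \cite{GSV} used left preconditioning and constant data, which corresponds to the favourable third row above. We treat the classical additive preconditioner with exact solves. Its restricted and hybrid variants are not covered.

\subsection{Literature review}
Optimality proofs for nonsymmetric Schwarz methods usually combine field-of-values bounds in an energy inner product with the estimate of \cite{EES}; see \cite{CW,TW,GSV}. Cai and Zou \cite{CZ} gave examples in which the Euclidean symmetric part of the preconditioned matrix has a negative eigenvalue and the best eigenvector matrix has condition number $\sim h^{-1/2}$. Thus the usual GMRES bounds cannot prove Euclidean optimality. This does not decide whether optimality holds.

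Upper bounds for standard GMRES follow from norm equivalence \cite{SS}. They allow $\cO(\log(1/h))$ extra iterations \cite{BDGMS}, or $\cO(\log(1/(kh)))$ for Helmholtz problems \cite[Corollary 5.8]{GGS}. The same loss appears in the recent papers \cite[Remark 3.5]{GS} and \cite[\S2.7]{GST}. We know of no earlier lower bound that shows growth of the iteration count for an Additive Schwarz preconditioner that is optimal in the energy norm.

For general matrices, Matalon and Spillane \cite{MS}, building on \cite{GPS}, showed that weighted and standard GMRES, or left and right preconditioning, can produce essentially any two convergence curves. Their matrices, weights and preconditioners are constructed from the prescribed curves. In Theorem \ref{thm:main} all of these, and the data, are dictated by the boundary value problem.

Several of our tools are classical. Corner functions and their poles go back to Kondrat'ev \cite{Ko}. Mellin analysis at the crossing of two half-plane boundaries is used for the halfspace matching method in \cite{BFT}. The quadratic equations that characterise exact stagnation are studied in \cite{ZOE}.

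\section{Variational formulation}\label{sec:var}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. Put $\kappa=k^2+\ri\eps$ and $\cL=-\Delta-\kappa$. Let $\cV=H^1(\Omega)$ for the impedance condition, and $\cV=H^1_0(\Omega)$, $\eta=0$ for the Dirichlet condition. It is convenient to use the symmetric \emph{bilinear} form
\[
a(v,w)=\int_\Omega\nabla v\cdot\nabla w-\kappa\int_\Omega vw-\ri\eta\int_\Gamma vw .
\]
We need two norms,
\[
\|v\|_{1,k}^2=\|\nabla v\|^2_{L^2(\Omega)}+k^2\|v\|^2_{L^2(\Omega)},\qquad
\|v\|_{H}^2=\|\nabla v\|^2_{L^2(\Omega)}+H^{-2}\|v\|^2_{L^2(\Omega)} ,
\]
and we write $(\cdot,\cdot)_{1,k}$ for the Hermitian inner product of the first.

By the \emph{Poisson problem} we mean the Dirichlet case with $k=\eps=0$. By the \emph{absorptive problem} we mean the impedance case with $k\gtrsim1$, $0<|\eps|\lesssim k^2$ and $\eta=\mathrm{sign}(\eps)k$. For both, there is $\Theta\in\C$ with $|\Theta|=1$ such that
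\begin{equation}\label{eq:coer}
|a(v,w)|\lesssim\|v\|_{1,k}\|w\|_{1,k},\qquad \Im\big(\Theta\, a(v,\overline v)\big)\geq c_a\|v\|_{1,k}^2\qquad(v,w\in\cV).
\end{equation}
Here $c_a=1$ for the Poisson problem, and $c_a\sim|\eps|/k^2$ for the absorptive problem \cite[Lemmas 2.1 and 2.4]{GSV}.

Let $\cT^h$ be a conforming, shape-regular, quasi-uniform simplicial mesh of size $h$. Let $\cV^h\subset\cV$ be the continuous piecewise-linear space, with free nodes $x_j$, hat functions $\phi_j$ and nodal interpolant $I^h$. The matrix $A$ has entries $a(\phi_j,\phi_i)$, so $A^T=A$. The \emph{load vector} of $f$ has entries $\bff_j=\int_\Omega f\phi_j$. The Euclidean norm of a nodal vector is denoted by $\|\cdot\|$.

The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ depend only on mesh regularity and on the constants in the stated hypotheses. They never depend on $h$ or on the number of iterations.

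\section{Domain Decomposition}\label{sec:DD}

Let $\cT^H$ be a shape-regular, quasi-uniform simplicial mesh of size $H$ that is refined by $\cT^h$. Let $\cV_0\subset\cV^h$ be its piecewise-linear space. (The choice $\cV_0=\{0\}$, which gives the one-level method, is also allowed.) The subdomains $\Omega_1,\dots,\Omega_L$ are connected open Lipschitz polygons or polyhedra whose closures are unions of fine elements. They overlap, in the sense that they are the intersections with $\Omega$ of the sets in an open cover of $\overline\Omega$. Put $\cV_\ell=\{v\in\cV^h:\operatorname{supp}v\subset\overline{\Omega}_\ell\}$.

If $R_\ell^T$ is the matrix of the inclusion $\cV_\ell\subset\cV^h$, the Additive Schwarz preconditioner is
\[
B^{-1}=\sum_{\ell=0}^LR_\ell^TA_\ell^{-1}R_\ell,\qquad A_\ell=R_\ell AR_\ell^T .
\]
For a linear functional $g$ and for $v\in\cV$, define $S_\ell g,\,Q_\ell v\in\cV_\ell$ by
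\[
a(S_\ell g,w)=g(w),\qquad a(Q_\ell v,w)=a(v,w)\qquad\text{for all }w\in\cV_\ell .
\]
An integrable function $g$ is regarded as the functional $w\mapsto\int_\Omega gw$. On $\cV^h$, the operator $Q=\sum_{\ell=0}^LQ_\ell$ has the matrix $B^{-1}A$.

\begin{assumption}[Geometry and stability]\label{ass:DD}\
\begin{enumerate}
\item[(a)] Each closed coarse element meets $\lesssim1$ of the sets $\overline\Omega_\ell$, and $\operatorname{diam}\Omega_\ell\lesssim H$. Moreover, $\|v\|^2_{L^2(\partial\Omega_\ell)}\lesssim H\|\nabla v\|^2_{L^2(\Omega_\ell)}+H^{-1}\|v\|^2_{L^2(\Omega_\ell)}$ for $v\in H^1(\Omega_\ell)$.
\item[(b)] $|\kappa|H^2+|\eta|H\lesssim1$.
\item[(c)] The matrices $A_\ell$ are invertible, $\|Q_0v\|_H\lesssim\|v\|_H$ for $v\in\cV$, and
\[
\|S_\ell g\|_H\lesssim\sup_{w\in\cV_\ell}\frac{|g(w)|}{\|w\|_H}\quad(\ell\geq1),\qquad
|\kappa|H^2\,\|S_0g\|_H\lesssim\sup_{w\in\cV^h}\frac{|g(w)|}{\|w\|_H}.
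\]
\end{enumerate}
\end{assumption}

For a fixed Poisson or absorptive problem and a fixed decomposition, this holds uniformly in $h$ by \eqref{eq:coer}. In general it implies that $\|Q_\ell v\|_H$ is controlled by the norm of $v$ on $\Omega_\ell$ when $\ell\geq1$. The bounded overlap then gives
\begin{equation}\label{eq:Qbound}
\Big\|\sum_{\ell=0}^L v_\ell\Big\|_H^2\lesssim\sum_{\ell=0}^L\|v_\ell\|_H^2\quad(v_\ell\in\cV_\ell),\qquad \|Qv\|_H\lesssim\|v\|_H\quad(v\in\cV).
\end{equation}

The \emph{skeleton} $\Sigma$ is the union of the boundaries of all subdomains and all coarse elements. It contains $\Gamma$ and is a union of faces of $\cT^h$.

\begin{definition}[Crossings]\label{def:cross}
Let $\cB$ be an open ball with centre $\xi$ that lies in one coarse element. Let $(\rho,\theta)$ be polar coordinates about $\xi$ if $d=2$, and about an axis through $\xi$ if $d=3$. We call $\cB$ a \emph{crossing} if
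\begin{enumerate}
\item[(a)] each $\Omega_\ell\cap\cB$ is empty, or all of $\cB$, or a sector $\{\rho>0,\ \theta\in I_\ell\}\cap\cB$, where $I_\ell=(\theta_\ell,\theta_\ell+\omega_\ell)$ and $0<\omega_\ell<2\pi$; and
\item[(b)] two of the arcs $I_\ell$ have length $\pi$ and different endpoints.
\end{enumerate}
The \emph{pattern} of the crossing is the list of arcs together with the number $n_*$ of subdomains that contain $\cB$.
\end{definition}

If $d=2$, a small ball about any transversal intersection of two subdomain edges inside a coarse element is a crossing. If $d=3$, the same is true at all but finitely many points of a segment along which two faces cross inside a coarse element.

\begin{assumption}\label{ass:cross}
There is a nonempty family of disjoint crossings $\cB_i$, with centres $\xi_i$, common radius $bH$ and a common pattern. Hidden constants may depend on $b$ and on the pattern.
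\end{assumption}

One crossing is enough for a fixed decomposition. We allow many in order to obtain bounds that are uniform as $H\to0$.

We now describe the condition on the data. Let $\cH_i$ be the set of indices $\ell$ with $\omega_\ell=\pi$ at the crossing $\cB_i$. The matrix
\begin{equation}\label{eq:perron}
\big(\,|\sin(\theta_\ell-\theta_{\ell'})|\,\big)_{\ell,\ell'\in\cH_i}
\end{equation}
is symmetric and nonnegative. It is irreducible by Definition \ref{def:cross}(b). It therefore has a simple eigenvalue $\beta>0$ with a positive eigenvector $(c_\ell)$, which we take to be the same at all the crossings.

Fix a smooth function $\chi_0\geq0$ that equals $1$ near $0$ and vanishes on $[b^2/2,\infty)$. Put
\begin{equation}\label{eq:P}
\begin{gathered}
\chi_i(x)=\chi_0\big(|x-\xi_i|^2/H^2\big),\qquad p_{i,\ell}=\chi_i\,\frac H\rho\,\max\{\sin(\theta-\theta_\ell),0\},\\
\cP_i=\sum_{\ell\in\cH_i}c_\ell\big(p_{i,\ell}-S_\ell\,\cL p_{i,\ell}\big),\qquad \Lambda_i(\bff)=\sum_{x_j\notin\Sigma}\bff_j\,\cP_i(x_j).
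\end{gathered}
\end{equation}
Here $\cL p_{i,\ell}$ is computed pointwise in $\Omega_\ell\cap\cB_i$ and extended by zero. It is $\cO(\rho^{-1})$; see \eqref{eq:sigma}. The functions in brackets approximate multiples of Poisson kernels of the subdomains. Accordingly, $\Lambda_i(\bff)$ approximates a positive combination of normal derivatives of the local solutions at the crossing (Lemma \ref{lem:limit}).

\begin{definition}[Admissible data]\label{def:adm}
A vector $\bff\neq0$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{D\in\cT^H}\max_{x_j\in D}|\bff_j|^2\lesssim\Big(\frac hH\Big)^d\|\bff\|^2\qquad\text{and}\qquad\sum_i|\Lambda_i(\bff)|^2\gtrsim\Big(\frac Hh\Big)^d\|\bff\|^2 .
\end{equation}
\end{definition}

Some condition on the data is unavoidable. For the Poisson problem, a finite-element function supported in one component of $\Omega\setminus\Sigma$ is an eigenfunction of $Q$. If it is the solution, GMRES terminates in one step.

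\section{Theory of Additive Schwarz methods at a crossing}\label{sec:theory}

In this section Assumptions \ref{ass:DD} and \ref{ass:cross} hold and $\bff$ is admissible. Dilating $\Omega$ by $1/H$ multiplies $A$ by a scalar and replaces $\kappa,\eta$ by $\kappa H^2,\eta H$. It changes neither the hypotheses nor the matrix
\[
C:=AB^{-1}.
\]
\emph{We therefore take $H=1$.} Then $h$ stands for $h/H$, and $\|\cdot\|_H$ is the $H^1(\Omega)$ norm, which we write as $\|\cdot\|_1$.

\subsection{Residuals on and off the skeleton}
We identify a vector $\br$ with the functional $r(v)=\sum_j\br_jv(x_j)$ on $\cV^h$. Since $a$ is symmetric,
\begin{equation}\label{eq:dual}
(Cr)(v)=\sum_\ell a(S_\ell r,v)=\sum_\ell a(S_\ell r,Q_\ell v)=r(Qv).
\end{equation}
Let $\Pi$ set the entries at skeleton nodes to zero, and let $\PiS=I-\Pi$. Define
\[
|r|_0=h^{-d/2}\|\br\|,\qquad |r|_{-1}=\sup_{v\in\cV^h}\frac{|r(v)|}{\|v\|_1},\qquad
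|r|_\star=|r|_{-1}+\Big(\sum_{D\in\cT^H}\max_{x_j\in D\setminus\Sigma}|h^{-d}\br_j|^2\Big)^{1/2}.
\]
Standard GMRES minimises $|\cdot|_0$. The norm $|\cdot|_\star$ is stronger than this off the skeleton and weaker on it.

\begin{lemma}\label{lem:norms}
For all $r$,
\begin{gather}
|r|_{-1}\lesssim|r|_0\lesssim h^{-1}|r|_{-1},\qquad |\Pi r|_0+|\PiS r|_{-1}\lesssim|r|_\star,\label{eq:n1}\\
|\PiS r|_\star=|\PiS r|_{-1}\lesssim h^{1/2}|\PiS r|_0,\label{eq:n2}\\
|Cr|_\star\lesssim|r|_\star .\label{eq:n3}
\end{gather}
\end{lemma}

\begin{proof}
The first part of \eqref{eq:n1} follows from $\|v\|^2_{L^2}\sim h^d\sum_j|v(x_j)|^2$ and the inverse inequality. A coarse element contains $\lesssim h^{-d}$ nodes, so $|\Pi r|_0\lesssim|r|_\star$. The second part then follows from $\PiS r=r-\Pi r$.

Each skeleton node is a vertex of a fine face contained in $\Sigma$. The trace inequalities on the subdomains and coarse elements therefore give
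\[
h^{d-1}\sum_{x_j\in\Sigma}|v(x_j)|^2\lesssim\|v\|_{L^2(\Sigma)}^2\lesssim\|v\|_1^2\qquad(v\in\cV^h),
\]
and \eqref{eq:n2} follows by the Cauchy--Schwarz inequality.

By \eqref{eq:Qbound} and \eqref{eq:dual}, $|Cr|_{-1}\lesssim|r|_{-1}$. Now let $x_j\in D\setminus\Sigma$. For each $\ell\geq1$, either $\phi_j\in\cV_\ell$ or $\phi_j$ vanishes on $\Omega_\ell$. Also $\phi_j\in H^1_0(D)$, and $S_0r$ is affine on $D$. Hence
\[
(C\br)_j=\sum_{\ell=0}^La(S_\ell r,\phi_j)=n_j\br_j-\kappa\int_D(S_0r)\phi_j ,
\]
where $n_j\lesssim1$ is the number of subdomains containing $x_j$. The last term is $\lesssim h^d\|\kappa S_0r\|_{L^2(D)}$ in modulus, and $\|\kappa S_0r\|_{L^2(\Omega)}\lesssim|r|_{-1}$ by Assumption \ref{ass:DD}(c). This proves \eqref{eq:n3}.
\end{proof}

Let $F$ be the functional corresponding to $\bff$, normalised so that $|F|_0=1$, and put $F^\circ=\Pi F$. The boundaries of the subdomains and coarse elements have measure $\lesssim1$, so each coarse element contains $\lesssim h^{1-d}$ skeleton nodes. The first condition in \eqref{eq:adm} and Lemma \ref{lem:norms} give
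\begin{equation}\label{eq:F}
|F^\circ|_\star\lesssim1,\qquad|F-F^\circ|_0\lesssim h^{1/2},\qquad|F-F^\circ|_\star\lesssim h .
\end{equation}
By the second condition we can fix numbers $\alpha_i$ with
\begin{equation}\label{eq:alpha}
\sum_i|\alpha_i|^2=1,\qquad\Big|\sum_i\alpha_i\Lambda_i(\bff)\Big|\gtrsim1 .
\end{equation}

\subsection{The action of $Q$ on corner functions}
Let $\cE\subset\R/2\pi\mathbb Z$ be the set of endpoints of the arcs in the pattern. By Definition \ref{def:cross}(b), the gaps between consecutive points of $\cE$ are shorter than $\pi$.

For $\by\in\C^\cE$ and $s\in\C$, let $\psi_s[\by]$ be the continuous periodic function that equals $\by$ on $\cE$ and solves $\psi''+s^2\psi=0$ in each gap. For an arc $I=(\theta_I,\theta_I+\omega)$ of the pattern, the solution of the same equation on all of $I$ with the same end values is
\begin{equation}\label{eq:E}
(E_I(s)\by)(\theta)=\frac{\by(\theta_I)\sin s(\theta_I+\omega-\theta)+\by(\theta_I+\omega)\sin s(\theta-\theta_I)}{\sin s\omega}.
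\end{equation}
Let $P_I(s)\by\in\C^\cE$ equal $\by-E_I(s)\by$ at the points of $\cE\cap I$ and zero at the other points. Then
\begin{equation}\label{eq:PI}
\psi_s[P_I(s)\by]=\psi_s[\by]-E_I(s)\by\ \text{ on }I,\qquad\psi_s[P_I(s)\by]=0\ \text{ off }I .
\end{equation}
Summing over the arcs of the pattern, with repetitions, we define the matrix
\[
T(s)=n_*\,\mathrm{Id}+\sum_IP_I(s).
\]

These objects are meromorphic in $s$, with real poles. At $s=1$ the function $\psi_s$ is regular, and $E_I$ has a pole only if $\omega=\pi$, in which case the pole is simple. Choose $\delta_0\in(0,1/4)$ so that there is no other pole in $|s-1|\leq\delta_0$, and set
\[
U=\{\Re s<\tfrac54,\ \Im s>0\}\cup\{0<|s-1|<\delta_0\},\qquad U_0=\{|s+3-\ri|\leq\tfrac12\}.
\]
The set $U$ is open and connected, and it contains the disc $U_0$.

Using the coordinates of $\cB_i$ in the $i$th term, define
\[
\Psi(s)\by=\sum_i\alpha_i\chi_i\,\rho^{-s}\psi_s[\by](\theta),\qquad W^\circ(s)\by=\sum_{x_j\notin\Sigma}(\Psi(s)\by)(x_j)\,\phi_j .
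\]
Suppose that $\Omega_\ell\cap\cB_i$ is a sector with arc $I$. In this sector $\rho^{-s}E_I(s)\by$ is harmonic and homogeneous of degree $-s$, so there
\begin{equation}\label{eq:sigma}
\sigma_{i,\ell}(s)\by:=\cL\big(\chi_i\rho^{-s}E_I(s)\by\big)=\big(4s\chi_0'(|x-\xi_i|^2)-\Delta\chi_i-\kappa\chi_i\big)\rho^{-s}E_I(s)\by .
\end{equation}
Extend $\sigma_{i,\ell}$ by zero, and put $\sigma_{i,\ell}=0$ if $\Omega_\ell\cap\cB_i$ is empty or all of $\cB_i$. Finally, let
\begin{equation}\label{eq:g}
g(s)\by=\sum_{\ell=1}^LS_\ell\Big(\sum_i\alpha_i\sigma_{i,\ell}(s)\by\Big)-\kappa S_0\big(\Psi(s)\by\big)\ \in\cV^h .
\end{equation}

\begin{lemma}[Corner functions]\label{lem:corner}
Let $\by\in\C^\cE$ be a unit vector.
\begin{enumerate}
\item[(a)] $W^\circ(s)$ and $(1-s)g(s)$ are holomorphic in $U\cup\{1\}$. On each compact subset,
\[
|r(W^\circ(s)\by)|\lesssim|r|_\star\quad\text{for all }r,\qquad\|(1-s)g(s)\by\|_1\lesssim1 .
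\]
\item[(b)] For $s\in U_0$, the map $W(s):=I^h\Psi(s)$ satisfies $\|W(s)\by\|_1\lesssim1$ and
\begin{equation}\label{eq:intertwine}
QW(s)=W(s)T(s)+g(s)+e(s),\qquad\|e(s)\by\|_1\lesssim h .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On a compact subset of $U\cup\{1\}$, the functions $\chi_i\rho^{-s}\psi_s[\by]$ and $(1-s)\sigma_{i,\ell}(s)\by$ are $\lesssim\rho^{-5/4}$ in modulus. They are thus holomorphic and bounded with values in $L^{3/2}(\cB_i)$. The balls are disjoint and $H^1(\cB_i)\subset L^3(\cB_i)$. By Assumption \ref{ass:DD}(c), the $\ell$th term of $(1-s)g(s)\by$ therefore has squared norm $\lesssim\sum|\alpha_i|^2$, where the sum is over the balls that meet $\Omega_\ell$. The coarse term has norm $\lesssim1$. The bound on $g$ now follows from \eqref{eq:Qbound}.

A node $x_j\in\cB_i\setminus\Sigma$ has distance $\gtrsim h$ from $\Sigma$, because $\Sigma$ does not meet the interior of $\operatorname{supp}\phi_j$. In particular $\rho(x_j)\gtrsim h$. Comparison with an integral gives
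\[
h^d\sum_{x_j\in\cB_i\setminus\Sigma}\rho(x_j)^{-5/4}\lesssim1 .
\]
Hence $|r(W^\circ(s)\by)|\lesssim\sum_i|\alpha_i|\max_{x_j\in\cB_i\setminus\Sigma}|h^{-d}\br_j|\lesssim|r|_\star$, since a coarse element contains $\lesssim1$ balls.

(b) Here $\Re s<-2$. The sides of the sectors are resolved by the fine mesh, so $\Psi(s)\by$ is Lipschitz and has bounded second derivatives on each fine element. The usual interpolation estimate gives
\begin{equation}\label{eq:interp}
\|\Psi(s)\by\|_1\lesssim1,\qquad\|(I-I^h)\Psi(s)\by\|_1\lesssim h .
\end{equation}
Let $P_{i,\ell}$ be $0$, $\mathrm{Id}$ or $P_I(s)$ according as $\Omega_\ell\cap\cB_i$ is empty, all of $\cB_i$, or a sector with arc $I$. Put
\[
\Psi_\ell=\sum_i\alpha_i\chi_i\rho^{-s}\psi_s[P_{i,\ell}\by].
\]
Then $\sum_{\ell\geq1}\Psi_\ell=\Psi(s)T(s)\by$ and $I^h\Psi_\ell\in\cV_\ell$. As in \eqref{eq:interp}, $\sum_\ell\|(I-I^h)\Psi_\ell\|_1^2\lesssim h^2$.

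Functions $v\in\cV_\ell$ vanish on $\partial\Omega_\ell\cap\cB_i$. By \eqref{eq:PI} and integration by parts,
\[
a(\Psi(s)\by-\Psi_\ell,v)=\sum_i\alpha_i\int_\Omega(\sigma_{i,\ell}(s)\by)\,v\qquad(v\in\cV_\ell).
\]
Since $Q_\ell$ is the identity on $\cV_\ell$, it follows that
\[
Q_\ell\Psi(s)\by=I^h\Psi_\ell+Q_\ell(I-I^h)\Psi_\ell+S_\ell\Big(\sum_i\alpha_i\sigma_{i,\ell}(s)\by\Big).
\]
Coarse functions are affine on each $\cB_i$, so $Q_0\Psi(s)\by=-\kappa S_0(\Psi(s)\by)$. Summing over $\ell$ gives the identity in \eqref{eq:intertwine} with
\[
e(s)\by=\sum_{\ell\geq1}Q_\ell(I-I^h)\Psi_\ell-Q(I-I^h)\Psi(s)\by .
\]
This has norm $\lesssim h$ by \eqref{eq:Qbound} and the interpolation estimates.
\end{proof}

The next lemma is where transversality is essential.

\begin{lemma}[The pole at $s=1$]\label{lem:pole}
There is a constant $\delta_1\in(0,\delta_0)$, and there are functions $w(s)\in\C$, $\by(s)\in\C^\cE$ and $Z(s)\in\cV^h$, holomorphic near the disc $|s-1|\leq\delta_1$, with the following properties in that disc.
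\begin{enumerate}
\item[(a)] The functions $w$ and $\by$ depend only on the pattern. The only zero of $w$ is a simple zero at $s=1$. For $s\neq1$ we have $T(s)\by(s)=\lambda(s)\by(s)$, where $\lambda=1/w$.
\item[(b)] For $s\neq1$, $Z(s)=W^\circ(s)\by(s)+(\lambda(s)-Q)^{-1}g(s)\by(s)$.
\item[(c)] $|F^\circ(Z(s))|\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an arc $I_\ell$ of length $\pi$, put $\varphi_\ell(\theta)=\max\{\sin(\theta-\theta_\ell),0\}$ and $\mu_\ell(\by)=\by(\theta_\ell)+\by(\theta_\ell+\pi)$. By \eqref{eq:E},
\begin{equation}\label{eq:res}
\lim_{s\to1}(1-s)E_{I_\ell}(s)\by=\pi^{-1}\mu_\ell(\by)\,\varphi_\ell .
\end{equation}
For all other arcs the limit is zero. So $\widetilde T(s)=(1-s)T(s)$ is holomorphic near $s=1$, and
\[
\widetilde T(1)\by=-\pi^{-1}\sum_{\ell:\,\omega_\ell=\pi}\mu_\ell(\by)\,\varphi_\ell|_\cE .
\]
Now $\mu_\ell(\varphi_{\ell'}|_\cE)=|\sin(\theta_\ell-\theta_{\ell'})|$. Thus $-\pi\widetilde T(1)$ and the matrix \eqref{eq:perron} are products of the same two factors in opposite orders. They have the same nonzero eigenvalues, with the same algebraic multiplicities. Hence $-\beta/\pi$ is a simple eigenvalue of $\widetilde T(1)$, with eigenvector
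\[
\by(1)=\sum_\ell c_\ell\varphi_\ell|_\cE,\qquad\text{for which}\qquad\mu_\ell(\by(1))=\beta c_\ell .
\]
A simple eigenvalue and its eigenvector continue holomorphically, to $\widetilde\lambda(s)$ and $\by(s)$ say. Then (a) holds with $w(s)=(1-s)/\widetilde\lambda(s)$.

By \eqref{eq:Qbound}, $w(s)Q$ has norm at most $1/2$ on $(\cV^h,\|\cdot\|_1)$ for $s$ in a disc of fixed radius about $1$. In that disc define
\[
Z(s)=W^\circ(s)\by(s)+(I-w(s)Q)^{-1}\,w(s)g(s)\by(s).
\]
This satisfies (b). By Lemma \ref{lem:corner}(a) and \eqref{eq:F}, $Z$ is holomorphic and $|F^\circ(Z(s))|\lesssim1$.

We have $\psi_1[\varphi_\ell|_\cE]=\varphi_\ell$. Together with \eqref{eq:g} and \eqref{eq:res}, this gives
\[
\Psi(1)\by(1)=\sum_i\alpha_i\sum_{\ell\in\cH_i}c_\ell p_{i,\ell},\qquad
\lim_{s\to1}w(s)g(s)\by(s)=-\sum_i\alpha_i\sum_{\ell\in\cH_i}c_\ell S_\ell\cL p_{i,\ell}.
\]
Therefore $F^\circ(Z(1))=\sum_i\alpha_i\Lambda_i(\bff)$, which is $\gtrsim1$ in modulus by \eqref{eq:alpha}. Cauchy's estimate for the derivative of $F^\circ(Z(s))$ gives (c) on a smaller disc of fixed radius $\delta_1$.
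\end{proof}

\subsection{The kinks of the Krylov vectors are independent}
Let $\mathbb P_m^0$ be the set of polynomials $q(z)=\sum_{j=1}^mq_jz^j$, and write $|q|=\sum_j|q_j|$. Below, $M$ denotes a constant that is independent of $m$ and $h$. Within a proof it may increase from line to line.

\begin{theorem}[Lower bound on the skeleton part]\label{thm:indep}
For all $m\geq1$ and $q\in\mathbb P_m^0$,
\begin{equation}\label{eq:indep}
|q|\ \leq\ M^m\big(|\PiS\,q(C)F^\circ|_{-1}+h|q|\big).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $|q|=1$. Put $r=q(C)F^\circ$ and $t=|\PiS r|_{-1}+h$. For $s\in U$ define a linear functional $\Phi(s)$ on $\C^\cE$ by
\begin{equation}\label{eq:Phi}
\Phi(s)\by=F^\circ\big(W^\circ q(T)\by\big)+\sum_{j=1}^mq_j\sum_{n=0}^{j-1}F^\circ\big(Q^ng\,T^{j-1-n}\by\big)-r\big(W^\circ\by\big),
\end{equation}
where $W^\circ$, $g$ and $T$ are evaluated at $s$. By \eqref{eq:n3} and \eqref{eq:F}, $|r|_\star\leq M^m$. Lemma \ref{lem:corner}(a) and \eqref{eq:Qbound} then show that $\Phi$ is holomorphic in $U$, and that
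\begin{equation}\label{eq:big}
|\Phi(s)|\leq M^m\qquad\text{on any fixed compact subset of }U .
\end{equation}

\emph{Step 1: $\Phi$ is small on $U_0$.} For $s\in U_0$, iterating \eqref{eq:intertwine} gives
\[
Q^jW=WT^j+\sum_{n=0}^{j-1}Q^n(g+e)T^{j-1-n}.
\]
Multiply by $q_j$, sum over $j$ and apply $F^\circ$. By \eqref{eq:dual}, the left-hand side becomes $r(W\by)=r(W^\circ\by)+(\PiS r)(W\by)$. On the right-hand side we may replace $W$ by $W^\circ$, since $F^\circ$ has no skeleton entries. Comparison with \eqref{eq:Phi} gives
\[
\Phi(s)\by=(\PiS r)(W\by)-\sum_{j=1}^mq_j\sum_{n=0}^{j-1}F^\circ\big(Q^ne\,T^{j-1-n}\by\big).
\]
By Lemma \ref{lem:corner}(b), $|\Phi(s)|\leq M^mt$ on $U_0$.

\emph{Step 2: $\Phi$ is small near the pole.} Let $\gamma$ be the circle $|s-1|=\delta_1$, which lies in $U$. Apply Hadamard's three-circles theorem along finitely many chains of discs in $U$ that start in $U_0$ and cover $\gamma$. This gives $\vartheta\in(0,1)$ and a compact set $U_1\subset U$, depending only on $U$, $U_0$ and $\gamma$, such that
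\[
\max_\gamma|\Phi|\leq\big(\max_{U_0}|\Phi|\big)^{\vartheta}\big(\max_{U_1}|\Phi|\big)^{1-\vartheta}.
\]
By Step 1 and \eqref{eq:big}, $\max_\gamma|\Phi|\leq M^mt^\vartheta$.

\emph{Step 3: $\Phi$ determines $q$.} Insert $\by=\by(s)$ in \eqref{eq:Phi} and use
\[
\sum_{j=1}^mq_j\sum_{n=0}^{j-1}\lambda^{j-1-n}Q^n=(q(\lambda)-q(Q))(\lambda-Q)^{-1}.
\]
By \eqref{eq:dual} and Lemma \ref{lem:pole}(a),(b), the result is
\[
\Phi(s)\by(s)=q(\lambda(s))\,F^\circ(Z(s))-r(Z(s)),\qquad0<|s-1|\leq\delta_1 .
\]
By Lemma \ref{lem:pole}(c), the quotient $r(Z(s))/F^\circ(Z(s))$ is holomorphic in the whole disc. The curve $w(\gamma)$ winds once around the origin. For $1\leq j\leq m$, Cauchy's theorem therefore gives
\[
q_j=\frac1{2\pi\ri}\oint_\gamma q\Big(\frac1{w(s)}\Big)w(s)^{j-1}w'(s)\,ds
=\frac1{2\pi\ri}\oint_\gamma\frac{\Phi(s)\by(s)}{F^\circ(Z(s))}\,w(s)^{j-1}w'(s)\,ds .
\]
Summing over $j$ and using Step 2, we obtain $1\leq M^mt^\vartheta$. Raising this to the power $1/\vartheta$ proves \eqref{eq:indep}.
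\end{proof}

To treat restarts we need the same information for all residuals near $F^\circ$.

\begin{corollary}\label{cor:stable}
There is a constant $M_0\geq2$ with the following property. If $h\leq M_0^{-m}$ and $|r-F^\circ|_\star\leq M_0^{-m}$, then
\begin{equation}\label{eq:stable}
|q|+|q(C)r|_\star\ \leq\ M_0^m\,h^{1/2}\,|\PiS\,q(C)r|_0\qquad\text{for all }q\in\mathbb P^0_m .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:n1} and \eqref{eq:n3}, $|\PiS q(C)(r-F^\circ)|_{-1}\leq M^m|q|\,|r-F^\circ|_\star$. Theorem \ref{thm:indep} and \eqref{eq:n2} then give
\[
|q|\leq M^m\Big(h^{1/2}|\PiS q(C)r|_0+\big(h+|r-F^\circ|_\star\big)|q|\Big).
\]
If $M_0\geq4M$, the second term contributes at most $|q|/2$ and can be absorbed. Finally, $|r|_\star\lesssim1$, so $|q(C)r|_\star\leq M^m|q|$. A large enough $M_0$ gives \eqref{eq:stable}.
\end{proof}

\section{Matrices and convergence of GMRES}\label{sec:gmres}

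Given a residual $\br$, one cycle of standard right-preconditioned GMRES($m$) produces the residual $\br-q(C)\br$ of least Euclidean norm, where $q$ ranges over $\mathbb P_m^0$. Flexible GMRES with the fixed preconditioner $B^{-1}$ is the same method. We start from the zero vector, so the first residual is $\bff$, and we write $\br^{m,N}$ for the residual after $N$ cycles. Full GMRES is the case $N=1$. For left preconditioning, $C$ is replaced by $B^{-1}A=C^T$ and $\bff$ by $B^{-1}\bff$.

\begin{theorem}[Main result for right preconditioning]\label{thm:main}
Let Assumptions \ref{ass:DD} and \ref{ass:cross} hold, and let $\bff$ be admissible. There is a constant $K>1$, depending only on mesh regularity and on the constants and the pattern in these hypotheses, such that
\begin{equation}\label{eq:main}
\|\br^{m,N}\|^2\ \geq\ \Big(1-K^mN\,\frac hH\Big)\|\bff\|^2\qquad\text{for all }m,N\geq1 .
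\end{equation}
In particular, to reduce the residual by a factor $\tau\in(0,1)$, full GMRES needs at least
\[
\frac{\log\big((1-\tau^2)H/h\big)}{\log K}
\]
iterations, and GMRES($m$) needs at least $(1-\tau^2)K^{-m}H/h$ cycles.
\end{theorem}

\begin{proof}
We use the normalisations $H=1$ and $|F|_0=1$ of \S\ref{sec:theory}. The constant $K$ will be chosen large. We may assume that $K^mNh\leq1$, since otherwise there is nothing to prove.

Let $r_n$ be the residual after $n$ cycles, so that $r_0=F$, and let $\Delta_n=1-|r_n|_0^2\in[0,1]$. By minimality, $r_{n+1}$ is orthogonal to $r_n-r_{n+1}$. Hence
\begin{equation}\label{eq:pyth}
\sum_{j=0}^{n-1}|r_j-r_{j+1}|_0^2=\Delta_n .
\end{equation}
We claim that
\begin{equation}\label{eq:drift}
|r_n-F|_\star\leq M_0^m\,(nh\Delta_n)^{1/2},\qquad0\leq n\leq N .
\end{equation}
This is clear for $n=0$. Suppose that it holds for all $j<n$. By \eqref{eq:F}, there is a constant $c$ such that for these $j$
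\[
|r_j-F^\circ|_\star\leq M_0^m(Nh)^{1/2}+ch\leq M_0^mK^{-m/2}+cK^{-m}.
\]
If $K$ is large enough, both this quantity and $h$ are at most $M_0^{-m}$. Corollary \ref{cor:stable} then gives
\[
|r_j-r_{j+1}|_\star\leq M_0^mh^{1/2}|r_j-r_{j+1}|_0\qquad(j<n).
\]
Summing, and using the Cauchy--Schwarz inequality and \eqref{eq:pyth}, proves \eqref{eq:drift} for $n$.

By \eqref{eq:F}, $|F^\circ|_0\geq|F^\circ|_0^2=1-|F-F^\circ|_0^2\geq1-ch$. With \eqref{eq:n1} and \eqref{eq:drift}, and a possibly larger $c$, we obtain
\[
|r_N|_0\geq|\Pi r_N|_0\geq|F^\circ|_0-|\Pi(r_N-F)|_0\geq1-ch-cM_0^m(Nh\Delta_N)^{1/2}.
\]
Since $\Delta_N\leq2(1-|r_N|_0)$, it follows that
\[
\Delta_N\leq2ch+2cM_0^m(Nh\Delta_N)^{1/2}\leq2ch+\tfrac12\Delta_N+2c^2M_0^{2m}Nh .
\]
Thus $\Delta_N\leq K^mNh$ if $K$ is large enough, which is \eqref{eq:main}.
\end{proof}

\begin{remark}[The error stagnates as well]
The iterate $u^{m,N}\in\cV^h$ satisfies $a(u^{m,N},\cdot)=F-r_N$. For a fixed Poisson or absorptive problem and a fixed decomposition, \eqref{eq:coer} and \eqref{eq:drift} give $\|u^{m,N}\|_{1}\lesssim M_0^{2m}Nh$ in the range $K^mNh\leq1$. So the iterate itself stays close to the initial guess.
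\end{remark}

\begin{theorem}[Exact stagnation, right and left preconditioning]\label{thm:exact}
Under the hypotheses of Theorem \ref{thm:main}, the constant $K$ can be chosen so that the following also holds. If $K^mh/H\leq1/2$, there is a vector $\widetilde\bff\neq0$ that differs from $\bff$ only at skeleton nodes and satisfies
\[
\|\widetilde\bff-\bff\|^2\leq K^m\frac hH\|\bff\|^2,\qquad\widetilde\bff^{\,*}C^j\,\widetilde\bff=0\quad(j=1,\dots,m).
\]
With right-hand side $\widetilde\bff$, right-preconditioned GMRES($m$) never changes the residual. If $B^{-1}$ is invertible, the same holds for left-preconditioned GMRES($m$) with right-hand side $B\,\overline{\widetilde\bff}$.
\end{theorem}

\begin{proof}
Normalise as before, and let $\langle\cdot,\cdot\rangle_0$ be the Hermitian inner product of $|\cdot|_0$. We look for $\widetilde F=F^\circ+z$ with $z=\PiS z$. The equations $\langle C^j\widetilde F,\widetilde F\rangle_0=0$ read
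\begin{equation}\label{eq:stag}
\langle\PiS C^jF^\circ,z\rangle_0=b_j(z):=-\langle\Pi C^j(F^\circ+z),F^\circ\rangle_0-\langle C^jz,z\rangle_0 .
\end{equation}
Suppose that $|z|_0\leq h^{1/4}$. Lemma \ref{lem:norms} gives $|\Pi C^j(F^\circ+z)|_0\leq M^j$ and $|C^jz|_0\leq M^jh^{-1/2}|z|_0$. So the vector $b(z)\in\C^m$ has norm at most $M^m$.

Define $J:\C^m\to\operatorname{range}\PiS$ by $J(q_1,\dots,q_m)=\PiS q(C)F^\circ$. By Corollary \ref{cor:stable} with $r=F^\circ$, its smallest singular value is at least $M_0^{-m}h^{-1/2}$. Hence $J^*$ has a linear right inverse $J'$ of norm at most $M_0^mh^{1/2}$. Equations \eqref{eq:stag} say that $J^*z=\overline{b(z)}$.

The continuous map $z\mapsto J'\,\overline{b(z)}$ sends the ball $|z|_0\leq h^{1/4}$ in $\operatorname{range}\PiS$ into the ball of radius $(MM_0)^mh^{1/2}$. The second ball lies in the first if $K\geq(MM_0)^4$. Brouwer's theorem gives a fixed point, and this solves \eqref{eq:stag}. The bound on $\widetilde F-F$ follows from \eqref{eq:F}, and it implies $\widetilde F\neq0$.

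A residual that is orthogonal to all the vectors $C^j\widetilde\bff$, $1\le j\le m$, is already minimal, so each cycle returns $\widetilde\bff$. Transposing the orthogonality relations shows that $\overline{\widetilde\bff}$ satisfies them for $C^T=B^{-1}A$.
\end{proof}

We finish with upper bounds. The first matches the lower bound for full GMRES. For the Poisson problem on a convex domain it improves the factor $1/h$ given by norm equivalence to $H/h$. The second shows that left preconditioning avoids the logarithm when the source is fixed.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\Omega$ be fixed. Let Assumption \ref{ass:DD} hold, and let \eqref{eq:coer} hold with $c_a\gtrsim1$. Suppose that for all $v\in\cV^h$
\begin{equation}\label{eq:opt}
\|Qv\|_{1,k}\lesssim\|v\|_{1,k},\qquad|(Qv,v)_{1,k}|\gtrsim\|v\|_{1,k}^2,\qquad\|(I-Q)v\|_{L^2(\Omega)}\lesssim H\|v\|_{1,k}.
\end{equation}
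Then there is a constant $\zeta\in(0,1)$ such that the residuals $\br^m$ of full standard GMRES have the following properties.
\begin{enumerate}
\item[(i)] With left or right preconditioning and any data, $\|\br^m\|\lesssim(H/h)\,\zeta^m\|\br^0\|$.
\item[(ii)] With left preconditioning and the load vector of a fixed nonzero $f\in L^2(\Omega)$, we have $\|\br^m\|\leq C_f\,\zeta^m\|\br^0\|$ for $h\leq h_f$. The constants $C_f$ and $h_f$ depend on $f$ but not on $h$, $H$ or $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The field of values of $Q$ is convex. By the first two bounds in \eqref{eq:opt}, there is therefore $\omega\in\C$ with $\|I-\omega Q\|_{1,k}\leq\zeta$, for a constant $\zeta\in(0,1)$. Take $p(z)=(1-z)(1-\omega z)^{m-1}$. The third bound gives
\begin{equation}\label{eq:poly}
\|p(Q)v\|_{L^2(\Omega)}\lesssim\zeta^mH\|v\|_{1,k}.
\end{equation}
Since $kh\lesssim1$, the inverse inequality gives $\|p(B^{-1}A)\|\lesssim(H/h)\zeta^m$. The transposed matrix $p(C)$ has the same norm. This proves (i).

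For (ii), the initial residual is the nodal vector of $v=\sum_\ell S_\ell f$. By \eqref{eq:poly} it suffices to bound $H\|v\|_{1,k}$ by a multiple of $\|v\|_{L^2(\Omega)}$. The bounded overlap and \eqref{eq:coer} give
\begin{equation}\label{eq:left}
\|v\|_{1,k}^2\lesssim\sum_\ell\|S_\ell f\|_{1,k}^2\lesssim\Im\Big(\Theta\sum_\ell a\big(S_\ell f,\overline{S_\ell f}\big)\Big)=\Im\Big(\Theta\int_\Omega f\overline v\Big)\leq\|f\|_{L^2(\Omega)}\|v\|_{L^2(\Omega)}.
\end{equation}
Fix $\phi\in C_0^\infty(\Omega)$ with $\int f\phi\neq0$. We have $v=Qu_h$, where $u_h$ is the Galerkin solution. By \eqref{eq:opt}, \eqref{eq:coer} and $1+k\lesssim H^{-1}$, for small $h$
\[
\|v\|_{1,k}\gtrsim\|u_h\|_{1,k}\gtrsim\frac{|\int_\Omega fI^h\phi|}{\|I^h\phi\|_{1,k}}\geq c_fH ,
\]
with $c_f>0$. Combining this with \eqref{eq:left} completes the proof.
\end{proof}

\section{Model problems}\label{sec:model}

\subsection{A fixed decomposition}
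Fix a Poisson or absorptive problem, a coarse mesh, and subdomains with one crossing $\cB$. We drop the index $i$, take $H=1$ and let $h\to0$. Let $u_\ell$ be the exact local solution: it belongs to $\cV$, vanishes outside $\Omega_\ell$, and satisfies $a(u_\ell,w)=\int fw$ for all $w$ with these two properties.

If $f\in L^\infty(\Omega)$ and $\ell\in\cH$, then $u_\ell$ is $C^1$ up to the flat boundary $\partial\Omega_\ell\cap\cB$, by odd reflection and interior regularity. With $\partial_\nu$ the inward normal derivative, define
\[
\Lambda_\infty(f)=\pi\sum_{\ell\in\cH}c_\ell\,\partial_\nu u_\ell(\xi)\quad(d=2),\qquad
\Lambda_\infty(f)=\pi\sum_{\ell\in\cH}c_\ell\int_{\{\rho=0\}}\chi\,\partial_\nu u_\ell\quad(d=3).
\]

\begin{lemma}\label{lem:limit}
$\Lambda_\infty$ is a nonzero bounded linear functional on $L^\infty(\Omega)$. If $\bff$ is the load vector of $f\in L^\infty(\Omega)$, then $\Lambda(\bff)\to\Lambda_\infty(f)$ as $h\to0$.
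\end{lemma}

\begin{proof}
The functions $\sum_{x_j\notin\Sigma}p_\ell(x_j)\phi_j$ converge to $p_\ell$ almost everywhere. They are $\lesssim\rho^{-1}$, because $\rho(x_j)\gtrsim h$ at the nodes that contribute. By dominated convergence, $\sum_{x_j\notin\Sigma}\bff_jp_\ell(x_j)\to\int fp_\ell$.

By C\'ea's lemma, $S_\ell\cL p_\ell$ converges in $H^1$ to the exact local solution $z_\ell$ with source $\cL p_\ell$. By \eqref{eq:n2}, omitting the skeleton entries of $\bff$ does not affect the limit. Hence
\begin{equation}\label{eq:lim}
\Lambda(\bff)\to\int_\Omega f\sum_{\ell\in\cH}c_\ell(p_\ell-z_\ell).
\end{equation}
The sum under the integral is integrable. It is not in $L^2$, since the $c_\ell$ are positive and $0\le p_\ell\notin L^2$. So the limit is a nonzero bounded functional.

By symmetry, $\int fz_\ell=\int u_\ell\,\cL p_\ell$. Both $u_\ell$ and $p_\ell$ vanish on the flat boundary away from $\rho=0$, so Green's formula gives
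\[
\int_{\Omega_\ell\cap\cB\cap\{\rho>t\}}(p_\ell\,\cL u_\ell-u_\ell\,\cL p_\ell)=\int_{\Omega_\ell\cap\cB\cap\{\rho=t\}}(p_\ell\,\partial_\rho u_\ell-u_\ell\,\partial_\rho p_\ell).
\]
As $t\to0$, the last integrand is $2t^{-1}\chi\,\partial_\nu u_\ell\,\sin^2(\theta-\theta_\ell)+o(t^{-1})$, with $\chi\,\partial_\nu u_\ell$ evaluated at $\rho=0$. Since $\int_0^\pi2\sin^2\theta\,d\theta=\pi$, the limit in \eqref{eq:lim} is $\Lambda_\infty(f)$.
\end{proof}

\begin{corollary}[Mesh refinement]\label{cor:fixed}
Fix a Poisson or absorptive problem and a decomposition with a crossing. Let $f\in L^\infty(\Omega)$ satisfy $\Lambda_\infty(f)\neq0$, and let $\bff$ be its load vector. Then the conclusions of Theorems \ref{thm:main} and \ref{thm:exact} hold with $K$ independent of $h$.

For the Poisson problem, $\Lambda_\infty(f)>0$ whenever $f\geq0$ and $f$ is not almost everywhere zero on $\bigcup_{\ell\in\cH}\Omega_\ell$. For this problem the conclusions of Theorem \ref{thm:upper} also hold.
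\end{corollary}

\begin{proof}
We have $|\bff_j|\lesssim h^d$. Also, $h^{-d/2}\|\bff\|$ is equivalent to the $L^2$ norm of the $L^2$ projection of $f$ onto $\cV^h$, which tends to $\|f\|_{L^2(\Omega)}$. With Lemma \ref{lem:limit}, this shows that $\bff$ is admissible for $h\leq h_0$. For $h>h_0$ the conclusions are empty once $K>1/h_0$.

For the Poisson problem with $f\geq0$, the maximum principle and Hopf's lemma give $\partial_\nu u_\ell\geq0$, with strict inequality unless $f=0$ on $\Omega_\ell$. The first two bounds in \eqref{eq:opt} are the classical Schwarz theory \cite[Chapter 3]{TW}. The third follows from the Poincar\'e inequality, because $H$ is fixed.
\end{proof}

\begin{remark}[Crossings on coarse faces]
For a fixed decomposition, $\cB$ need not lie in one coarse element. It is enough that the coarse elements meet it in sectors with the same axis. Add the sides of these sectors to $\cE$. For $v_0\in\cV_0$ and $s\in U_0$, elementwise integration by parts gives
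\[
\int_\Omega\nabla(\Psi(s)\by)\cdot\nabla v_0=\iota(s)\,j(\by,v_0).
\]
Here $j$ is bilinear and independent of $s$ and $h$, and $\iota(s)$ is the integral of $\chi\rho^{-s}$ over a half-line or half-plane $\theta=\mathrm{const}$. The function $\iota$ continues to $\Re s<2$ with one simple pole, at $s=1$. If we add $\iota(s)S_0j(\by,\cdot)$ to \eqref{eq:g}, then \S\ref{sec:theory} applies, with $\cP$ changed by an element of $\cV_0$ that does not depend on $h$. The limit in \eqref{eq:lim} is still a nonzero functional. So Theorems \ref{thm:main} and \ref{thm:exact} still apply to all bounded $f$ outside a hyperplane, although the sign criterion is lost.
\end{remark}

\subsection{Many subdomains and high frequency}
Let $\Omega=(0,1)^d$, $1/H\in\mathbb N$ and $H/h\in4\mathbb N$. Obtain $\cT^h$ by cutting $\Omega$ along the hyperplanes on which a coordinate, or the difference of two coordinates, lies in $h\mathbb Z$. Obtain $\cT^H$ in the same way, and use its piecewise-linear space as $\cV_0$. The subdomains are the cubes of the grid of spacing $H$, enlarged by $H/4$ on every side and intersected with $\Omega$. We consider
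\begin{enumerate}
\item[(P)] the Poisson problem, with $d=2$ or $d=3$;
\item[(H)] the absorptive problem with $d=2$, $\eps=k^2$ and $c_1\leq kH\leq c_2$.
\end{enumerate}
In (H), $c_2$ is a sufficiently small absolute constant and $c_1>0$ is fixed.

\begin{corollary}[Uniform results]\label{cor:boxes}
Let $f\in C(\overline\Omega)$ be nonzero, and let $\bff$ be its load vector. There is $H_0>0$, depending on $f$, such that for $H\leq H_0$ the conclusions of Theorems \ref{thm:main}, \ref{thm:exact} and \ref{thm:upper} hold for \textup{(P)} and \textup{(H)}, with constants independent of $h$, $H$ and $k$.

In particular, consider \textup{(H)} with $h\sim k^{-3/2}$, a fixed tolerance and $k\to\infty$. Full standard GMRES needs $\sim\log k$ iterations with right preconditioning and $\cO(1)$ iterations with left preconditioning. With right preconditioning and any fixed restart length, it needs $\gtrsim k^{1/2}$ iterations.
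\end{corollary}

\begin{proof}
\emph{Stability.} Parts (a) and (b) of Assumption \ref{ass:DD} are clear. In case (H) the norms $\|\cdot\|_{1,k}$ and $\|\cdot\|_H$ are equivalent, so part (c) follows from \eqref{eq:coer}. For a convex polygon, generous overlap, $\eps=k^2$ and $kH$ sufficiently small, the first two bounds in \eqref{eq:opt} are \cite[Theorems 4.3, 4.7 and 4.17]{GSV}. The third follows from the first, since $kH\sim1$.

In case (P), Friedrichs' inequality and the Aubin--Nitsche estimate give
\[
\|v_\ell\|_{L^2}\lesssim H\|\nabla v_\ell\|_{L^2}\quad(v_\ell\in\cV_\ell,\ \ell\geq1),\qquad\|(I-Q_0)v\|_{L^2}\lesssim H\|\nabla v\|_{L^2}\quad(v\in\cV).
\]
These imply part (c) and the third bound in \eqref{eq:opt}. The first two are in \cite[Chapter 3]{TW}. In both cases \eqref{eq:opt} shows that $B^{-1}$ is invertible.

\emph{Crossings.} In each grid cube at distance at least $2H$ from $\Gamma$, let $\xi_i$ have the local coordinates $(\frac14,\frac34)H$ if $d=2$, and $(\frac14,\frac34,\frac12)H$ if $d=3$. The ball of radius $H/8$ about $\xi_i$ lies in one coarse element. It meets four subdomains. One contains it, two cut it in half along perpendicular hyperplanes, and one meets it in a quadrant. So Assumption \ref{ass:cross} holds.

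\emph{Admissibility.} We may assume that $h/H$ is small, since otherwise the lower bounds are empty for large $K$. The functions $\cP_i$ are translates of one another, and each is supported within distance $\lesssim H$ of $\xi_i$. For $f=1$ we therefore have $\Lambda_i(\bff)=H^d\Lambda^{\rm ref}$, where $\Lambda^{\rm ref}$ depends only on $h/H$ and $\kappa H^2$.

If $\kappa=0$, then $\Lambda^{\rm ref}$ has a positive limit as $h/H\to0$, by Lemma \ref{lem:limit} and Hopf's lemma. Now work in units with $H=1$. By Friedrichs' inequality, replacing $0$ by a small $\kappa$ changes $S_\ell\cL p_{i,\ell}$ by $\cO(|\kappa|)$ in $H^1$, uniformly in $h$. Hence $|\Lambda^{\rm ref}|\gtrsim1$ in both cases, if $c_2$ is small enough.

The function $\sum_{x_j\notin\Sigma}\cP_i(x_j)\phi_j$ has $L^1$ norm $\lesssim H^d$. By uniform continuity of $f$,
\[
\Lambda_i(\bff)=H^d\big(\Lambda^{\rm ref}f(\xi_i)+o(1)\big)\qquad\text{as }H\to0,
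\]
uniformly in $i$ and $h$. Comparing with Riemann sums, we obtain for $H\leq H_0$
\[
\sum_i|\Lambda_i(\bff)|^2\gtrsim H^d\|f\|_{L^2}^2,\qquad\|\bff\|^2\sim h^d\|f\|_{L^2}^2,\qquad\sum_{D\in\cT^H}\max_{x_j\in D}|\bff_j|^2\lesssim\frac{h^{2d}}{H^d}\|f\|_{L^2}^2 .
\]
These give \eqref{eq:adm}. The last assertions follow because $H/h\sim k^{1/2}$.
\end{proof}

\end{document}
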